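# The ambiguity sets that make model predictive control optimal in an inventory problem with random prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model predictive control (MPC) with a mean forecast is known to solve certain distributionally robust dynamic programs. The known interpretations use either a radius that changes with the state, or an ambiguity set whose members all have the forecast as their mean. We determine every state-independent ambiguity set for which MPC is optimal in a multi-product inventory problem with bounded nonnegative price distributions, finite capacity, and smooth, strictly convex storage costs. There is a largest such set, defined by finitely many linear inequalities. Under a dispersion condition it contains the true distribution with probability tending to one exponentially fast, so MPC has a cost guarantee even when the mean is estimated. We then consider one product without discounting, assuming bounded prices and ample stock if purchasing is disallowed. When marginal storage cost is concave, a small robustification strictly improves on sample average approximation for every sample size and every nondegenerate distribution of nonnegative prices with finite mean and cost. For smooth marginal costs with positive slope, concavity is also necessary.

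## 1 Introduction

A planner who holds stock $x$, observes a price $p$, and is unsure of the distribution of the next price $q$ can choose a new stock level $w$ by solving

$$V(x,p)=\min_{w\in W(x)}\Big\{-p\cdot(x-w)+C(w)+\beta\sup_{\mu\in\mathcal P}\mathbb E_\mu[V(w,q)]\Big\}. \tag{1}$$

Here $C$ is a storage cost, $\beta$ is a discount factor, and $\mathcal P$ is an ambiguity set of distributions. Sample Average Approximation (SAA) keeps only the empirical distribution in $\mathcal P$. Model Predictive Control (MPC) keeps only the point mass $\delta_m$ at a forecast $m$, usually the sample mean.

Keehan, Philpott, and Anderson (n.d., Theorem 4 and Corollary 3) connected MPC with robustness for one product that can be sold but not bought. They let each sample move by at most $\theta$, and showed that at each state some $\theta$ reproduces the MPC decision. Their Theorem 2 states that a small robustification improves on SAA when purchasing is allowed and $C$ is quadratic.

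The closest later work is Keehan, Philpott, and Anderson (2025). For a general class of discounted problems, its Theorem 1 shows that MPC solves the robust recursion if $\delta_m\in\mathcal P$ and every member of $\mathcal P$ has mean $m$. Such a set contains the true distribution only when the forecast is exactly right, and the cost guarantee in its Theorem 2 assumes that the true mean is known.

Li et al. (2024) study the related inverse problem of recovering a Wasserstein radius from an observed decision. Schuurmans and Patrinos (2023) build ambiguity sets by bounding the expected cost of a reference decision, and the largest set found below is of this kind. Conditions under which robustness improves SAA in static problems are given by Anderson and Philpott (2022) and Gotoh, Kim, and Lim (2021). Lam (2021) gives asymptotic limits on such improvements.

### 1.1 The inventory model

We work with $d$ products and read vector inequalities componentwise. The model has these features:

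- Stock lies in a box $\mathcal X=[0,X]$ with $X>0$. Purchases in one period are limited by $r\in\mathcal X$, so $W(x)=\{w\in\mathcal X:w\le x+r\}$. Thus $r=0$ disallows purchasing and $r=X$ leaves it unrestricted.
- The cost $C$ is strictly convex, continuously differentiable and nondecreasing, with $C(0)=0$. It may couple the products.
- The set $\mathcal P$ is any nonempty set of distributions on $\Xi=[0,B]^d$, and $m\in\Xi$.
- We have $0<\beta\le1$. We permit $\beta=1$ only when $r=0$, and then normalise $V(0,\cdot)=0$.

As in Keehan, Philpott, and Anderson (2025), the worst case is chosen afresh in each period and the recursion is posed for all real current prices. We say that $\mathcal P$ *induces MPC* if the MPC decision is optimal in (1) at every $(x,p)\in\mathcal X\times\mathbb R^d$.

We prove three results. Firstly, Theorem 1 gives a necessary and sufficient condition for $\mathcal P$ to induce MPC. In this model it removes both the mean constraint and, under a dispersion condition, the need to know the true mean. It does not cover every control problem considered in the 2025 paper. Secondly, Theorem 2 extends the state-dependent radius to coupled products, and Corollary 2 shows that the dependence on the state is unavoidable. Lastly, Theorem 3 identifies, among smooth single-product storage costs, those for which robustification helps regardless of the price distribution. This includes the recursion without purchasing, given bounded prices and ample stock.

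## 2 Supporting theory

Let $\mathbb P_0$ be the empirical distribution of samples $\xi^1,\dots,\xi^N\in\Xi$. For $\theta\in\mathbb R^d_+$ the multi-product version of the ambiguity set of Keehan, Philpott, and Anderson (n.d.) is

$$\mathcal P_\theta=\Big\{\frac1N\sum_{j=1}^N\delta_{\zeta^j}:\ \zeta^j\in\Xi,\ |\zeta^j_i-\xi^j_i|\le\theta_i\text{ for all }i,j\Big\}. \tag{2}$$

For a continuous function $J$ on $\mathcal X$, put

$$V_J(x,p)=\min_{w\in W(x)}\{-p\cdot(x-w)+J(w)\},\qquad TJ(w)=C(w)+\beta\sup_{\mu\in\mathcal P}\mathbb E_\mu[V_J(w,q)].$$

Solving (1) amounts to solving $J=TJ$. Since $V_J$ is continuous, the supremum is a maximum over the weak closure $\overline{\mathcal P}$, which is compact.

**Lemma 1.** *The operator $T$ has a unique continuous fixed point $J$, subject to $J(0)=0$ when $\beta=1$, and $J$ is strictly convex. If $r=0$ and all members of $\mathcal P$ are supported on a box $[0,L]$, then $J(0)=0$, the Lipschitz constant of $J$ is bounded independently of $\mathcal P$, and*

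$$q_i\,t\le V_J(x,q)-V_J(x+te_i,q)\le L_i\,t \tag{3}$$

*whenever $q\in[0,L]$, $t\ge0$ and $x,x+te_i\in\mathcal X$.*

*Proof.* The operator $T$ is monotone, preserves convexity, and is $\beta$-Lipschitz in the supremum norm. For $\beta<1$ it therefore has a unique fixed point, which is convex. Any convex fixed point is $C$ plus a convex function, so it is strictly convex.

Suppose $r=0$. Let $\mathcal J$ be the set of convex $J$ with $J(0)=0$ whose difference quotients in coordinate $i$ lie in $[-L_i,\max\partial_iC]$. Every $J\in\mathcal J$ satisfies (3). For the first inequality, use at $x+te_i$ the stock level that is optimal at $x$. For the second, let $w$ be optimal at $x+te_i$ and use $\min(w,x)=w-t'e_i$ at $x$, where $0\le t'\le t$. This adds at most $q_i(t-t')+L_it'$ to the cost.

It follows that $T\mathcal J\subset\mathcal J$. Since $C\in\mathcal J$ and $TC\le C$, the iterates $T^nC$ decrease and converge uniformly to a fixed point in $\mathcal J$. Taking $L_i=B$ gives the uniform Lipschitz bound.

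It remains to prove uniqueness when $\beta=1$. Let $J,J'$ be normalised fixed points with $\max(J'-J)>0$. Choose a maximiser $x$ of least $\ell_1$ norm. Then $x\neq0$, so $C(x)>0$. Put

$$Z(q)=\max_{0\le w\le x}\{q\cdot(x-w)+J(x)-J(w)\}\ge0,$$

and define $Z'$ in the same way from $J'$. The fixed-point equations give

$$\min_{\mu\in\overline{\mathcal P}}\mathbb E_\mu[Z]=\min_{\mu\in\overline{\mathcal P}}\mathbb E_\mu[Z']=C(x).$$

By the choice of $x$ we have $Z'\ge Z$, with strict inequality wherever $Z>0$. If $\mu$ attains the second minimum, then $\mathbb E_\mu[Z]\ge C(x)>0$. Hence $C(x)=\mathbb E_\mu[Z']>\mathbb E_\mu[Z]\ge C(x)$, a contradiction. □

We also use four standard results.

- A correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point (Kakutani, 1941).
- The average of $N$ independent variables in $[0,B]$ differs from its expectation by more than $\rho$ with probability at most $2e^{-2N\rho^2/B^2}$ (Hoeffding, 1963).
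- Two events that are nondecreasing in the same independent real random variables are nonnegatively correlated (Harris's inequality; see Esary, Proschan, and Walkup, 1967).
- If $Z$ is integrable and $D$ is bounded, then (Lehmann, 1966)

$$\operatorname{Cov}(Z,D)=\iint\big[\Pr(Z>s,D>t)-\Pr(Z>s)\Pr(D>t)\big]\,ds\,dt. \tag{4}$$

## 3 Purchasing limited

In this section $r$ is arbitrary. Define

$$\pi(x,p)=\max_{w\in W(x)}\{(\beta m-p)\cdot w-C(w)\},$$

and let $w_M(x,p)$ be the unique maximiser. Since $\pi(x,m)=0$, the fixed point for $\mathcal P=\{\delta_m\}$ is $J_M(w)=C(w)-\beta m\cdot w$. Thus $w_M$ is the MPC policy, and its predicted cost is $V_M(x,p)=-p\cdot x-\pi(x,p)$.

For a distribution $\mu$ on $\Xi$, put

$$\Phi_\mu(x)=V_M(x,m)-\mathbb E_\mu[V_M(x,q)]=(\mathbb E_\mu[q]-m)\cdot x+\mathbb E_\mu[\pi(x,q)].$$

For any ambiguity set we then have

$$TJ_M=J_M-\beta\min_{\mu\in\overline{\mathcal P}}\Phi_\mu. \tag{5}$$

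Call $\mu$ *neutral* if it has mean $m$ and $w_M(X,q)\le r$ holds $\mu$-almost surely. The point mass $\delta_m$ is always neutral. When $r=X$, so is every distribution with mean $m$. When $r=0$, the second requirement says that $q\ge\beta m-\nabla C(0)$ almost surely.

**Lemma 2.** *The function $\Phi_\mu$ is concave. It is constant if and only if $\mu$ is neutral.*

*Proof.* The graph of $W$ is convex, so each $\pi(\cdot,q)$ is concave. If $\mu$ is neutral, then almost surely $w_M(X,q)\in W(x)$ for all $x$. Hence $\pi(\cdot,q)$ is constant, and so is $\Phi_\mu$.

For the converse, note that the midpoint of $w_M(0,q)$ and $w_M(X,q)$ belongs to $W(X/2)$. Strict convexity of $C$ gives

$$\pi(X/2,q)\ge\tfrac12\pi(0,q)+\tfrac12\pi(X,q),$$

with equality only if $w_M(X,q)=w_M(0,q)$. If $\Phi_\mu$ is constant, equality holds in expectation and therefore almost surely. Then $w_M(X,q)\le r$ and $\pi(\cdot,q)$ is constant, almost surely. So $(\mathbb E_\mu[q]-m)\cdot x$ is constant on $\mathcal X$, and $\mu$ has mean $m$. □

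**Theorem 1.** *In the model of Section 1.1, $\mathcal P$ induces MPC if and only if $\overline{\mathcal P}$ contains a neutral distribution $\mu^*$ such that*

$$\Phi_\mu(v)\ge\Phi_{\mu^*}(v)\quad\text{for all }\mu\in\mathcal P\text{ and all vertices }v\text{ of }\mathcal X. \tag{6}$$

*Moreover, the set*

$$\mathcal H(m)=\big\{\mu\text{ on }\Xi:\ (m-\mathbb E_\mu[q])\cdot v\le\mathbb E_\mu[\pi(v,q)]\text{ for all vertices }v\text{ of }\mathcal X\big\}$$

*induces MPC and contains every set that does. When $r=0$, condition (6) is equivalent to $\mathcal P\subset\mathcal H(m)$.*

*Proof.* Suppose that $\mu^*$ exists. By Lemma 2, $\Phi_{\mu^*}$ is a constant $\gamma$. A concave function on a box attains its minimum at a vertex, so (6) gives $\min_{\mu\in\overline{\mathcal P}}\Phi_\mu\equiv\gamma$. By (5), $TJ_M=J_M-\beta\gamma$. If $r=0$, then $\gamma=\Phi_{\mu^*}(0)=0$ and $J_M$ is the fixed point. Otherwise $\beta<1$ and the fixed point is $J_M-\beta\gamma/(1-\beta)$. In both cases $w_M$ is optimal.

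Conversely, suppose that $\mathcal P$ induces MPC, and let $J$ be its fixed point. Given $w\in\mathcal X$, consider the state $(X,p)$ with $p=-\nabla J_M(w)$. The MPC decision there is $w$. So $w$ minimises $p\cdot w'+J(w')$ over $w'\in\mathcal X$, which means that $\nabla J_M(w)$ is a subgradient of $J$ at $w$. For all $w,w'\in\mathcal X$ we obtain

$$\nabla J_M(w)\cdot(w'-w)\le J(w')-J(w)\le\nabla J_M(w')\cdot(w'-w).$$

Summing over successively finer partitions of a segment shows that $J-J_M$ is constant. By (5) and $J=TJ$, the function $\min_{\mu\in\overline{\mathcal P}}\Phi_\mu$ is then a constant $\gamma$.

Let $\mu^*\in\overline{\mathcal P}$ attain this minimum at $X/2$. The concave function $\Phi_{\mu^*}$ is at least $\gamma$ everywhere and equals $\gamma$ at an interior point, so it is constant. Hence $\mu^*$ is neutral by Lemma 2, and (6) holds.

Finally, $\gamma=\mathbb E_{\mu^*}[\pi(0,q)]\ge0$, with equality when $r=0$. So (6) implies $\mathcal P\subset\mathcal H(m)$, and the two are equivalent when $r=0$. The set $\mathcal H(m)$ itself satisfies (6) with $\mu^*=\delta_m$. □

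The converse uses only the prices $\beta m-\nabla C(w)$. If $\nabla C\le\beta m$ on $\mathcal X$, optimality at nonnegative prices is therefore enough to force the condition.

For an example, take $d=1$, $r=0$, $\beta=1$, $C(w)=w^2/2$ and $X\ge m$. The only neutral distribution is $\delta_m$. Thus $\mathcal P$ induces MPC exactly when $\delta_m\in\overline{\mathcal P}$ and

$$m-\mathbb E_\mu[q]\le\frac{\mathbb E_\mu[(m-q)_+^2]}{2X}\quad\text{for all }\mu\in\mathcal P.$$

Here the known point-mass hypothesis is necessary up to closure, but the mean constraint is not. The mean may fall below the forecast, provided that the option to wait out low prices makes up the loss.

### 3.1 Cost guarantees via the largest ambiguity set

For a distribution $\mu$ on $\Xi$, define

$$\rho(\mu)=\min_{v\ne0}\frac{\mathbb E_\mu[\pi(v,q)]}{\|X\|_1},$$

where $v$ ranges over the nonzero vertices and $\pi$ is formed with the forecast $\mathbb E_\mu[q]$. Trying $w=\varepsilon e_i$ in the definition of $\pi$ shows that $\rho(\mu)>0$ under the dispersion condition

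$$\mu\big(q_i<\beta\,\mathbb E_\mu[q_i]-\partial_iC(0)\big)>0\quad\text{for every }i. \tag{7}$$

If $\beta=1$ and $\nabla C(0)=0$, this says only that no product has a deterministic price.

**Corollary 1.** *Let $m$ be the mean of $N$ independent samples from a distribution $\mathbb P$ on $\Xi$.*

1. *$\mathcal H(m)$ contains every distribution on $\Xi$ within 1-Wasserstein distance $\rho(\mathbb P_0)$ of $\mathbb P_0$, for the $\ell_\infty$ ground norm.*
2. *With probability at least $1-2d\exp(-2N\rho(\mathbb P)^2/B^2)$, we have $\mathbb P\in\mathcal H(m)$.*
3. *If the conditional distribution of each future price given the past lies in $\mathcal H(m)$, then the expected total discounted cost of MPC from $(x,p)$, given the samples, is at most $V_M(x,p)$.*

*Proof.* The inequality for $v=0$ in $\mathcal H(m)$ always holds. For other vertices, $\Phi_\mu(v)$ is the expectation of

$$\max_{w\in W(v)}\{q\cdot(v-w)-m\cdot(v-\beta w)-C(w)\}.$$

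This is $\|X\|_1$-Lipschitz in each of $q$ and $m$ for the $\ell_\infty$ norm. The bound in $q$ proves the first claim. The bound in $m$ gives $\mathbb P\in\mathcal H(m)$ whenever $\|m-\mathbb E_{\mathbb P}[q]\|_\infty\le\rho(\mathbb P)$, and Hoeffding's inequality proves the second claim.

For the third, let $x_t$, $q_t$ and $g_t$ be the opening stock, price and cost in period $t\ge0$. By concavity, $\Phi_\mu\ge0$ on $\mathcal X$ for $\mu\in\mathcal H(m)$. Hence

$$V_M(x_t,q_t)=g_t+\beta V_M(x_{t+1},m)\ge g_t+\beta\,\mathbb E[V_M(x_{t+1},q_{t+1})\mid\text{past}],$$

and so $\mathbb E\sum_{t<n}\beta^tg_t\le V_M(x,p)-\beta^n\mathbb E[V_M(x_n,q_n)]$. The last term tends to zero if $\beta<1$. If $\beta=1$, then $r=0$ and total revenue is bounded, so this inequality gives $\mathbb E\sum_tC(x_{t+1})<\infty$. Thus $x_n\to0$ almost surely, and the last term tends to zero by bounded convergence. □

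So if future prices are independent draws from a distribution $\mathbb P$ satisfying (7), the cost predicted by sample-based MPC is an upper bound on its true cost at all states at once, except with exponentially small probability.

## 4 Purchasing disallowed

Suppose now that $r=0$ and that $m$ is the sample mean. Since sales are nonnegative, every $V_J(x,q)$ is nonincreasing in $q$.

**Corollary 2.** *If MPC and SAA differ at some state, then no set $\mathcal P_\theta$ induces MPC. Neither does any closed Wasserstein ball about $\mathbb P_0$ on $\Xi$, of any radius and any order in $[1,\infty]$, with an $\ell_s$ ground norm.*

*Proof.* These sets are weakly closed. If one induces MPC, then by Theorem 1 it contains a neutral $\mu^*$. Take a coupling of $\xi\sim\mathbb P_0$ and $\zeta\sim\mu^*$ that witnesses this membership. The distribution $\mu$ of $\min(\xi,\zeta)$ also belongs to the set, since no coordinate has moved further from $\xi$.

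Monotonicity in $q$ gives $\Phi_\mu\le\Phi_{\mu^*}=0$, while Theorem 1 gives $\Phi_\mu\ge0$. By Lemma 2, $\mu$ has mean $m$. The vectors $\xi$, $\zeta$ and $\min(\xi,\zeta)$ thus have the same mean, so they are almost surely equal. Hence $\mathbb P_0$ is neutral and $\{\mathbb P_0\}$ induces MPC, a contradiction. □

If the radius may depend on the state, the interpretation holds for any number of products. The single-product proof of Keehan, Philpott, and Anderson (n.d.) applies the intermediate value theorem to a formula for the policy. We replace the formula by (3) and a fixed-point argument. Let $h_i=\max_j\xi_i^j$.

**Theorem 2.** *Suppose $r=0$ and $m$ is the sample mean. For every state $(x,p)$ there is a vector $\theta\in[0,h-m]$ such that $w_M(x,p)$ is the unique optimal decision in (1) with $\mathcal P=\mathcal P_\theta$.*

*Proof.* The worst case in $\mathcal P_\theta$ is always the distribution of $(\xi-\theta)_+$, where $\xi\sim\mathbb P_0$. So the fixed point $J_\theta$ is the one for this single distribution. Write $J_\theta=C-\beta R_\theta$, where $R_\theta(w)=-\mathbb E[V_{J_\theta}(w,(\xi-\theta)_+)]$ is concave.

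The map $\theta\mapsto J_\theta$ is continuous in the supremum norm. Indeed, the family is precompact by Lemma 1, and if $\theta_n\to\theta$, every subsequential limit of $J_{\theta_n}$ is the unique fixed point for $\theta$.

Fix $w$ in the interior of $\mathcal X$. Applying (3) with $L=h-\theta$ shows that each supergradient $g\in\partial R_\theta(w)$ satisfies

$$(m-\theta)_+\le g\le h-\theta. \tag{8}$$

Let $\Pi$ be the projection onto $[0,h-m]$. By Kakutani's theorem, the correspondence

$$(\theta,g)\mapsto\{\Pi(\theta+g-m)\}\times\partial R_\theta(w)$$

has a fixed point in $[0,h-m]\times[0,h]$. At that point, $g_i>m_i$ would force $\theta_i=h_i-m_i$, and $g_i<m_i$ would force $\theta_i=0$. Both contradict (8). Hence $g=m$, and $w$ minimises

$$J_\theta(w')-J_M(w')=\beta\big(m\cdot w'-R_\theta(w')\big)$$

over $w'\in\mathcal X$. Such a $\theta$ also exists for a boundary point $w$, by approximating $w$ from the interior and taking a convergent subsequence of radii.

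Now take $w=w_M(x,p)$. It minimises both $p\cdot w'+J_M(w')$ and $J_\theta(w')-J_M(w')$ over $W(x)$, so it minimises their sum. Uniqueness follows from strict convexity of $J_\theta$. □

## 5 Cost reduction via robustification

We turn to the two models of Keehan, Philpott, and Anderson (n.d.), which have one product, no discounting and no capacity. The cost $C$ is strictly convex on $[0,\infty)$ with continuous derivative $c$. We assume $C(0)=c(0)=0$ and $c(w)\to\infty$, and put $\psi(s)=c^{-1}(s_+)$.

The samples and the prices $q_0,q_1,\dots$ are independent draws from a distribution $\mathbb P$ on $[0,\infty)$. It has distribution function $F$ and finite mean $\bar m$, and it is not a point mass.

The robust policies in their Proposition 1 and Theorem 4 have target stock $\psi(Z_\theta(p))$, where

$$Z_\theta(p)=\frac1N\sum_{j=1}^Nk(\xi^j-\theta-p).$$

The case $\theta=0$ is SAA. The two models are as follows.

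- With purchasing, $k(s)=s$ and the policy trades to the target. Its cost is the long-run average expected cost per period.
- Without purchasing, $k(s)=s_+$ and the policy sells any stock above the target. Its cost is the expected total cost from initial stock $x$. Here we assume that $\mathbb P$ is supported in $[a,b]$ and that stock is *ample*, meaning $c(x)\ge b-a$.

For $C(w)=w^2/2$, stock is ample at the values used in their simulations, $x=50$ and $[a,b]=[10,50]$. In either model let $K(\theta)$ be the cost averaged over the samples, an average we denote by $\mathbb E_S$. Put

$$z(p)=\mathbb E[k(q-p)],\qquad f_p(s)=C(\psi(s))-z(p)\psi(s).$$

They observed that the cost decouples when purchasing is allowed. The running maximum $M_t=\max(q_0,\dots,q_t)$ decouples the other model too.

**Lemma 3.** *Up to a constant independent of $\theta$,*

$$K(\theta)=\int\mathbb E_S[f_p(Z_\theta(p))]\,d\nu(p). \tag{9}$$

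*With purchasing, $\nu=\mathbb P$. Without purchasing, $\nu$ is the sum of the distributions of $M_0,M_1,\dots$, restricted to $\{F<1\}$. In that case $\nu((-\infty,p])=F(p)/(1-F(p))$ when $F(p)<1$, we have $\int z\,d\nu\le b-a$, and $K$ is finite.*

*Proof.* Fix the samples, and let $w_t$ be the stock after period $t$. With purchasing, the cost of $n$ periods is $\sum_{t<n}[C(w_t)-(q_{t+1}-q_t)w_t]$, apart from two end terms of bounded expectation. This gives (9).

Without purchasing, the target is nonincreasing in $p$ and is at most $x$ on $[a,b]$. So $w_t=\psi(Z_\theta(M_t))$, and sales occur only when $q_t=M_t$. Also $w_t\to0$ almost surely, because $M_t$ tends to the top of the support. Summing by parts, total revenue is

$$q_0x+\sum_{t\ge0}(M_{t+1}-M_t)w_t.$$

The conditional expectation of $M_{t+1}-M_t$ is $z(M_t)$. This gives $\int z\,d\nu\le b-a$ and (9) with the constant $-\bar mx$, since terms with $F(M_t)=1$ vanish. The expected storage cost is finite because $C(\psi(Z_\theta))\le xZ_\theta$ and $\mathbb E_S[Z_\theta]\le z$. Lastly, $\nu((-\infty,p])=\sum_{t\ge0}F(p)^{t+1}$. □

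**Theorem 3.** *The following statements hold in both models of this section, with bounded prices and ample stock when purchasing is disallowed.*

*(a) Suppose $c$ is concave. For every $\mathbb P$ as above and every $N\ge1$ with $K(0)<\infty$, there is a $\theta_0>0$ such that $K(\theta)<K(0)$ for all $0<\theta<\theta_0$.*

*(b) Suppose $c$ is twice continuously differentiable with $c'>0$ on $(0,\infty)$, and is not concave. Then there is a finitely supported $\mathbb P$ such that, for all sufficiently large $N$, we have $K(\theta)>K(0)$ for every $\theta>0$.*

*Proof.* Let $\psi'$ be the left derivative of $\psi$. In both parts it is zero on $(-\infty,0]$ and positive on $(0,\infty)$, and $\psi$ is locally absolutely continuous. Therefore

$$f_p(s_2)-f_p(s_1)=\int_{s_1}^{s_2}(s-z(p))\,\psi'(s)\,ds. \tag{10}$$

Let $Y(p)=1$ with purchasing. Without purchasing, let $Y(p)$ be the fraction of samples exceeding $p$. Then $Z_\theta=Z_0-\theta Y$ for small $\theta$, and always $0\le Z_0-Z_\theta\le\theta$.

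*Part (a).* Here $\psi$ is convex, so $\psi'$ is nondecreasing and left-continuous. By (10),

$$Q_\theta:=\frac{f_p(Z_0)-f_p(Z_\theta)}{\theta}\to(Z_0-z)\,\psi'(Z_0)\,Y\quad\text{as }\theta\downarrow0.$$

Put $\kappa=\psi'(\bar m)>0$. Since $z(p)\le\bar m$ for $p\ge0$, (10) also gives $Q_\theta\ge-\kappa(z-Z_\theta)_+$. For $\theta\le1$, the factor $(z-Z_\theta)_+$ is at most $\bar m+1$ with purchasing and at most $z$ without. Both bounds are $\nu$-integrable, so Fatou's lemma applies.

Set $D=\min\{\kappa,\psi'(Z_0)\}\,Y$. This truncation acts only where $Z_0>z$, and $\mathbb E_S[Z_0]=z$. Hence

$$\liminf_{\theta\downarrow0}\frac{K(0)-K(\theta)}{\theta}\ge\int\operatorname{Cov}(Z_0(p),D(p))\,d\nu(p). \tag{11}$$

Both $Z_0$ and $D$ are nondecreasing in each sample. By Harris's inequality, the integrand in (4) is nonnegative. Furthermore, $\{Z_0>0\}$ and $\{D>0\}$ are the same event $E$, so that integrand tends to $\Pr(E)(1-\Pr(E))$ as $s,t\downarrow0$.

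The event $E$ occurs if all samples exceed $p$ and fails if none does. So the covariance is strictly positive whenever $0<F(p)<1$. These prices have positive $\nu$-measure because $\mathbb P$ is not a point mass. The right side of (11) is therefore positive, which proves (a).

*Part (b).* Suppose $\mathbb P$ has atoms $p_1<\dots<p_{n+1}$, with $z_j:=z(p_j)>0$ for $j\le n$. The top atom has target zero and contributes nothing to (9). For $j\le n$ write

$$Z_j=Z_0(p_j),\quad Y_j=Y(p_j),\quad y_j=\mathbb E_S[Y_j],\quad\nu_j=\nu(\{p_j\}),\quad\sigma_j^2=\operatorname{Var}k(q-p_j).$$

In both models $(Z_j,Y_j)$ is an average of $N$ independent, identically distributed bounded vectors, with $N\operatorname{Var}Z_j=\sigma_j^2$ and $N\operatorname{Cov}(Z_j,Y_j)=z_j(1-y_j)$. We first show that the conclusion holds whenever

$$\Gamma:=\sum_{j=1}^n\nu_j\big[\psi''(z_j)\,y_j\sigma_j^2+\psi'(z_j)\,z_j(1-y_j)\big]<0. \tag{12}$$

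Multiply $\psi'$ by a smooth cutoff to obtain a continuously differentiable $\chi_j$ on $\mathbb R$ with $0\le\chi_j\le\psi'$, and with $\chi_j=\psi'$ on $[z_j/2,\infty)$. For $\theta$ below the smallest gap between atoms, (10) gives $K(\theta)-K(0)\ge\int_0^\theta g_N(t)\,dt$, where

$$g_N(t)=\sum_j\nu_j\,\mathbb E_S\big[(z_j-Z_j+tY_j)\,\chi_j(Z_j-tY_j)\,Y_j\big].$$

Expand $\chi_j(Z_j)Y_j$ to first order about $(z_j,y_j)$. The fourth central moments are $O(N^{-2})$, so the remainder contributes $o(1/N)$, and $Ng_N(0)\to-\Gamma>0$.

By the law of large numbers and uniform continuity, $g_N'$ converges uniformly on $[0,1]$ to a continuous function. Its value at zero is $\sum_j\nu_j\psi'(z_j)y_j^2>0$. So there is a $\theta_1>0$, below the smallest gap, such that $g_N>0$ on $[0,\theta_1]$ for all large $N$. This deals with $\theta\le\theta_1$.

By (10), $f_{p_j}$ is nonincreasing up to its unique minimiser $z_j$. Thus for all $\theta\ge\theta_1$,

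$$f_{p_j}(Z_\theta(p_j))\ge f_{p_j}(\min\{Z_j-\theta_1Y_j,\ z_j\}).$$

The expectation of the right side tends to $f_{p_j}(z_j-\theta_1y_j)>f_{p_j}(z_j)$, while $\mathbb E_S[f_{p_j}(Z_j)]\to f_{p_j}(z_j)$. This deals with all $\theta\ge\theta_1$ at once.

It remains to satisfy (12). Since $c$ is not concave, $\psi''(u)<0$ for some $u>0$. With purchasing, take $\mathbb P$ uniform on $\{0,2u\}$. Then $\Gamma=u^2\psi''(u)/2<0$.

Without purchasing, put mass $2^{-j}$ at $p_j=(j-1)\varepsilon$ for $j\le n$, and mass $2^{-n}$ at $2^nu$. Then $y_j=2^{-j}$ and $\nu_j=2^{j-1}$. As $\varepsilon\downarrow0$ we have $z_j\to u$ and $\sigma_j^2\to(2^n-1)u^2$, so

$$\lim_{\varepsilon\downarrow0}\Gamma\le(2^n-1)\,u\,\Big[\frac n2\,u\,\psi''(u)+\psi'(u)\Big].$$

Choosing $n$ large and then $\varepsilon$ small gives $\Gamma<0$. □

**Corollary 3.** *For $C(w)=w^\gamma/\gamma$ with $\gamma>1$, the conclusion of Theorem 3(a) holds in either model if and only if $\gamma\le2$.*

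The quadratic cost is thus the boundary case. The stock condition is also sharp. If $c(x)<b-a$, choose a two-point distribution on $\{a,b\}$ with $z(a)\ge c(x)$. The proof of Lemma 3 applies with targets capped at $x$. Since $C(w)-z(a)w$ is decreasing on $[0,x]$, lowering the target cannot help, and no radius improves on SAA.

## 6 Conclusion

For the inventory model of Section 1.1, MPC solves a robust recursion exactly when the closure of the ambiguity set contains a neutral distribution that is a worst case for $V_M$ at every vertex of the stock box. The largest such set tolerates errors in the mean, and under (7) it turns the cost predicted by MPC into a high-probability guarantee. In the single-product models of Section 5, concavity of a smooth marginal storage cost decides whether robustification helps for all price distributions. The improving radius depends on the distribution and the sample size, and we have not given a rule for choosing it from data.

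## References

Anderson, E. and A. Philpott (2022). "Improving Sample Average Approximation Using Distributional Robustness". In: *INFORMS Journal on Optimization* 4.1, pp. 90–124.

Esary, J. D., F. Proschan, and D. W. Walkup (1967). "Association of Random Variables, with Applications". In: *Annals of Mathematical Statistics* 38.5, pp. 1466–1474.

Gotoh, J., M. J. Kim, and A. E. B. Lim (2021). "A data-driven approach to beating SAA out-of-sample". arXiv:2105.12342.

Hoeffding, W. (1963). "Probability Inequalities for Sums of Bounded Random Variables". In: *Journal of the American Statistical Association* 58.301, pp. 13–30.

Kakutani, S. (1941). "A generalization of Brouwer's fixed point theorem". In: *Duke Mathematical Journal* 8.3, pp. 457–459.

Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (n.d.). "Model predictive control and distributionally robust stochastic dynamic programming". Manuscript.

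Keehan, D. S. T., A. B. Philpott, and E. J. Anderson (2025). "On the Out-of-Sample Performance of Stochastic Dynamic Programming and Model Predictive Control". In: *INFORMS Journal on Optimization*. DOI: 10.1287/ijoo.2024.0060. Theorem numbers refer to arXiv:2506.23097.

Lam, H. (2021). "On the Impossibility of Statistically Improving Empirical Optimization: A Second-Order Stochastic Dominance Perspective". arXiv:2105.13419.

Lehmann, E. L. (1966). "Some Concepts of Dependence". In: *Annals of Mathematical Statistics* 37.5, pp. 1137–1153.

Li, Q., Z. Liang, A. Bernstein, and Y. Dvorkin (2024). "Revealing Decision Conservativeness Through Inverse Distributionally Robust Optimization". arXiv:2405.03123.

Schuurmans, M. and P. Patrinos (2023). "Distributionally Robust Optimization Using Cost-Aware Ambiguity Sets". In: *IEEE Control Systems Letters* 7.
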